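# Control under Composition: When Deletion Guarantees Add Up

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deletion-as-control* (Cohen, Smith, Swanberg and Vasudevan) formalizes the right to be forgotten for interactive systems. It is known to follow from adaptive history independence and from adaptive pan-privacy. But compliant systems were known to compose only when all but one of them are perfectly compliant and answer deterministically. General composition was left open.

We show that history independence (with independent randomness) and pan-privacy give a strictly stronger guarantee, *causal compliance*, with the same parameters. We also show that every $(\epsilon,0)$-compliant controller has this guarantee, however it is built. Any number of causally compliant controllers compose with each other and with one arbitrary compliant controller.

General composition, however, is false. For every $\delta>0$, $\epsilon'<\infty$ and $\delta'<1/2$, there are two $(0,\delta)$-compliant controllers whose composition is not $(\epsilon',\delta')$-compliant. Advanced composition fails too: $k$ controllers that are each $(\epsilon,0)$-compliant can together lose $\Omega(k\epsilon)$, even when a constant $\delta'$ is allowed.

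> *The whole is something besides the parts.* (Aristotle, *Metaphysics*)

## 1 Introduction

A service that holds personal data is seldom a single program. It may keep a directory, retrain a recommender and publish statistics, and a request for erasure reaches all of these at once. One would like to audit each part separately and conclude that the whole service honors the request.

Cohen, Smith, Swanberg and Vasudevan [CSSV] formalize erasure as *deletion-as-control*. After Alice deletes, a simulator must find a random tape under which the other users' messages alone produce the controller's current state. The controller is *$(\epsilon,\delta)$-compliant* if the simulator succeeds with probability $1-\delta$ and its tape is $(\epsilon,\delta)$-indistinguishable from uniform. We call the case $\delta=0$ *pure*.

The main theorems of [CSSV] derive compliance from adaptive history independence (their Theorem 3.8) and from adaptive pan-privacy (their Theorem 5.9). Each concerns a controller running alone. Their Theorem 6.4 combines controllers, but all except one must be $(0,0)$-compliant and give answers that do not depend on their coins. They ask for a more general theorem.

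We strengthen the conclusions of the two main theorems so that they survive composition, and we show that compliance by itself does not.

### 1.1 Touchstone Examples

The *parallel composition* $C_0\|\cdots\|C_k$ passes each query to every component and returns all the answers. The components have separate states and independent tapes. The following systems are outside the scope of the earlier composition theorem.

**Retrained Model + Private Counter.** One component stores a seed and the sorted list of current records. It answers with the model that a randomized learner computes from them. This component is $(0,0)$-compliant, but its answers depend on its coins.

**Approximate Unlearning + Private Models.** An approximately history independent learner runs next to many pan-private learners. The first may reveal its inputs, so the system as a whole need not be differentially private.

**Third-Party Component.** Either system runs next to a component that is only known to be $(\epsilon_0,\delta_0)$-compliant.

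Our results cover all three. With two third-party components, no general guarantee is possible.

| Components | [CSSV] | This work |
|---|---|---|
| One arbitrary, the rest $(0,0)$ | only with deterministic answers | no loss |
| All pure | open | $(\sum_i\epsilon_i,0)$; linear loss is necessary |
| History independent or pan-private | open | as for differential privacy |
| One arbitrary, the rest of the types above | open | Theorem 1.1 |
| Two arbitrary | open | composition fails |

### 1.2 Contributions

**Guarantees that survive composition.** All controllers in this paper are *query-response* controllers, as in [CSSV, Section 6]: they answer each query on the channel it came from.

**Theorem 1.1.** *Let $C_0$ be any $(\epsilon_0,\delta_0)$-compliant controller. For $1\le i\le k$, let $C_i$ be one of the following:*

- *(a) any $(\epsilon_i,0)$-compliant controller, in which case put $\delta_i=0$;*
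- *(b) the controller of an $(\epsilon_i,\delta_i)$-adaptively history independent implementation, with independent randomness, of a data type that supports logical deletion;*
- *(c) the controller of an $(\epsilon_i,\delta_i)$-adaptively pan-private mechanism that stores its past releases.*

*Put $\epsilon=\sum_{i\ge1}\epsilon_i$ and $\delta=\sum_{i\geq1}\delta_i$. Then $C_1\|\cdots\|C_k$ is $(\epsilon,\delta)$-compliant, and $C_0\|C_1\|\cdots\|C_k$ is*
$$\bigl(\epsilon_0+\epsilon,\ e^{\epsilon}\delta_0+e^{\epsilon_0}\delta\bigr)\text{-compliant}.$$
*If type (a) is absent, $(\epsilon,\delta)$ may instead be any pair given by the optimal composition theorem for differential privacy. If type (c) is present, the conclusions are for data subjects that eventually delete.*

Theorem 6.4 of [CSSV] is the case of a single component of type (a) with $\epsilon_1=0$ and deterministic answers. In (c), storing past releases affects neither accuracy nor pan-privacy. The restriction to subjects that eventually delete is needed already for a single pan-private controller (Remark 4.5). Type (b) does not include the identical-randomness variant of history independence, although strongly history independent controllers fall under (a) by [CSSV, Theorem 3.7].

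**Limits of composition.** Our second theorem shows that Theorem 1.1 cannot admit a second arbitrary controller. It also shows that the factor $e^\epsilon$ and the sum $\sum_i\epsilon_i$ are necessary up to constant factors.

**Theorem 1.2.**

1. *For all $\delta>0$, $\epsilon'<\infty$ and $\delta'<1/2$, there are two $(0,\delta)$-compliant controllers whose composition is not $(\epsilon',\delta')$-compliant.*
2. *For all $\epsilon\ge\ln2$, $\delta>0$ and $\epsilon'<\infty$, there are a $(0,\delta)$-compliant controller and an $(\epsilon,0)$-compliant controller whose composition is not $\bigl(\epsilon',\frac1{10}\min\{1,e^\epsilon\delta\}\bigr)$-compliant.*
3. *For all $0<\epsilon\le1$ and $k\ge400/\epsilon$, there are $k$ controllers, each $(\epsilon,0)$-compliant, whose composition is not $(k\epsilon/25,\,0.4)$-compliant.*

The attacks use at most five queries and always end in deletion. They defeat even a simulator tailored to the attack.

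### 1.3 Defining causal compliance

The simulator chooses its tape after the interaction, and compliance constrains only the marginal distribution of that tape. Two simulated tapes can therefore each look uniform while being strongly correlated.

Causal compliance asks that the tape *could have been chosen first*. The transcript and the simulated tape should jointly resemble an experiment that draws a uniform tape and then answers queries online. Once that tape is fixed, the online process is just another party, and a second controller can treat it as part of its environment.

### 1.4 Prior Work

**Deletion.** The model, the default simulator and the two constructions in Section 4 are from [CSSV]. Our Lemma 4.2 adapts their Coupling Lemma. Garg, Goldwasser and Vasudevan [GGV] and Godin and Lamontagne [GL] study composition for different definitions of deletion. Cohen, Kohen, Nissim and Stemmer [CKNS] give a definition that protects undeleted records. We know of no earlier improvement on the composition theorem of [CSSV].

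**Concurrent composition.** Interactive differentially private mechanisms compose as well as noninteractive ones [VW, Lyu, VZ], even with adaptive data updates [HSV]. These theorems start from a pair of indistinguishable interactive systems, which deletion-as-control does not supply. We use Lyu's theorem only for the improved parameters when type (a) is absent. The counterexamples in [HSV] involve an unbounded number of mechanisms, whereas ours needs two controllers.

**Coin flipping.** The backward induction in Section 3 is a classical idea from the study of coin flipping. Its upper half is a classical analogue of the characterization of maximum forcing probabilities by Gutoski and Watrous [GW]. Our first two counterexamples are two-party protocols in the spirit of random selection [GGL, SV], followed by leftover hashing [ILL].

### 1.5 Paper Structure

Section 2 defines causal compliance. Section 3 derives it from pure compliance, and Section 4 from history independence and pan-privacy. Section 5 proves Theorem 1.1 and Section 6 proves Theorem 1.2.

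## 2 Deletion-as-control and Causal Compliance

### 2.1 $(\epsilon,\delta)$-indistinguishability

Write $P\preceq_{\epsilon,\delta}Q$ if $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. Write $P\approx_{\epsilon,\delta}Q$ if this holds in both directions. Both relations are preserved by randomized post-processing, mixtures, and limits in total variation.

Let $|\mu|$ be the total mass of a measure, and let $\mu\wedge\nu$ be the largest measure below both $\mu$ and $\nu$. Then
$$P\preceq_{\epsilon,\delta}Q\iff |P|-|P\wedge e^\epsilon Q|\le\delta. \tag{1}$$

### 2.2 Parties and execution model

A controller $C$ has a read-once tape $R$ drawn from the uniform distribution $\mathcal U$ on $\{0,1\}^{\mathbb N}$. It initializes its state, possibly at random, and then answers queries. A query consists of a channel identifier and a message. Queries, answers and states are finite strings. We write $C(\vec q;r)$ for the state after queries $\vec q$ on tape $r$.

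The data subject $Y$ owns one channel and the environment $E$ owns the others. We fix this assignment, which the controller is not told. The parties $E$ and $Y$ may communicate freely. The execution ends when $C$ has processed a $\mathsf{delete}$ message from $Y$. Let $s$ be the final state and $\vec q_E$ the queries sent by $E$. If the execution never ends, then $s=\bot$ and $\vec q_E$ is empty. A simulator is any randomized map, with no efficiency requirement.

**Definition 2.1** ([CSSV, Definition 2.3]). $C$ is *$(\epsilon,\delta)$-compliant* if there is a simulator $\mathsf{Sim}$ such that, for all $E$ and $Y$, the tape $R'=\mathsf{Sim}(\vec q_E,R,s)$ satisfies:

1. $R'\approx_{\epsilon,\delta}\mathcal U$;
2. with probability at least $1-\delta$, either $C(\vec q_E;R')=s$ or $s=\bot$.

The *deleting variant* quantifies only over those $E,Y$ for which $Y$ deletes with probability one. Every result below holds in both variants, except Theorem 4.4 and its consequences, which use the deleting variant.

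**Strategies.** We merge $E$ and $Y$ into one adversary. In the unrestricted variant we add a formal query $\mathsf{stall}$, with a fixed dummy answer, meaning that the adversary stays silent forever. The subject's $\mathsf{delete}$ and $\mathsf{stall}$ are the *final* queries. The *exit* query is $\mathsf{stall}$ in the unrestricted variant, and the subject's $\mathsf{delete}$ in the deleting variant.

A *history* is a sequence $h=(q_1,a_1,\dots,q_t,a_t)$ in which only $q_t$ may be final. It is *complete* if $q_t$ is final. A *strategy* $\pi$ maps incomplete histories to queries. It is *finite* if it plays the exit query on all but finitely many histories. There are countably many finite strategies, and each has bounded depth. Let $L(\pi)$ be the set of complete histories whose queries follow $\pi$.

For complete $h$, the *replayed state* is $\mathrm{rep}(h,r)=C(\vec q_E(h);r)$, or $\bot$ if $h$ ends in $\mathsf{stall}$.

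**Lemma 2.2.** *A simulator satisfies Definition 2.1 if and only if it satisfies both conditions against every finite strategy.*

*Proof.* The parties can implement a finite strategy by table lookup.

Conversely, fixing the coins of $E$ and $Y$ gives a strategy $\pi$, which may stall. Enumerate the histories. Let $\pi_n$ follow $\pi$ on the first $n$ of them, exiting in place of a stall, and let it exit on all others.

If the execution of $\pi$ on a given tape ends, then $\pi_n$ has the same execution for all large $n$. Executions that do not end have probability zero in the deleting variant. In the unrestricted variant $\pi_n$ stalls on them, so the simulator receives $(\emptyset,R,\bot)$ under both strategies. Hence the experiment for $E,Y$ is a total variation limit of mixtures of experiments for finite strategies. ∎

A *responder* is a function $m$ from histories to $[0,1]$ with $m(\emptyset)=1$ and $\sum_a m(h,q,a)=m(h)$ for every incomplete $h$ and every query $q$. It describes an online process that, given the queries of $h$, returns the answers of $h$ with probability $m(h)$. The controller with a uniform tape defines a responder, which we denote by $p$.

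A history of two systems run in parallel is a pair $h=(h_0,h_1)$ of histories with the same queries. Either system can be absorbed into the adversary.

**Lemma 2.3.** *Let $\pi$ be a finite strategy for two parallel systems, and let $m$ be a responder for the second. There is a random finite strategy $\sigma$ for the first such that, for every function $\phi\ge0$,*
$$\sum_{h\in L(\pi)}\phi(h_0)\,m(h_1)=\mathbb E_\sigma\sum_{g\in L(\sigma)}\phi(g).$$

*Proof.* For each pair $(h_1,q)$, independently draw an answer $a$ with probability $m(h_1,q,a)/m(h_1)$, choosing arbitrarily if $m(h_1)=0$. This table extends each history $g$ of the first system to a joint history $\hat g$. Put $\sigma(g)=\pi(\hat g)$.

The map $g\mapsto\hat g$ is injective, so $\sigma$ is finite. Moreover, $g\in L(\sigma)$ exactly when $\hat g\in L(\pi)$. Finally, $\Pr[\hat g=(g,h_1)]=m(h_1)$ whenever $h_1$ has the same queries as $g$. ∎

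### 2.3 Defining Causal Compliance

A *forward model* is a family of responders $m(\cdot,r)$ that is measurable in the tape $r$. Its experiment draws $\tilde R\sim\mathcal U$ and then runs a strategy against $m(\cdot,\tilde R)$, producing a complete history $\tilde H$. We write $H$ for the complete history of the real execution.

**Definition 2.4.** $C$ is *$(\epsilon,\delta)$-causally compliant* if there are a simulator and forward models $m^+,m^-$ such that, for every finite strategy:

1. $(H,R')\preceq_{\epsilon,\delta}(\tilde H^+,\tilde R^+)$ and $(\tilde H^-,\tilde R^-)\preceq_{\epsilon,\delta}(H,R')$;
2. $\mathrm{rep}(H,R')=s$ with probability at least $1-\delta$.

Dropping the histories and applying Lemma 2.2 shows that causal compliance implies compliance with the same parameters.

We will use notation that does not depend on the strategy. Feed the queries of a complete history $h$ to $C$, run the simulator, and set
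$$\mu_h(S)=\Pr[C\text{ answers as in }h\text{ and }R'\in S],\qquad \nu_h^\pm(S)=\int_S m^\pm(h,r)\,d\mathcal U(r).$$
For every finite $\pi$ and every $h\in L(\pi)$, these equal $\Pr[H=h,R'\in S]$ and $\Pr[\tilde H^\pm=h,\tilde R^\pm\in S]$. The masses $|\mu_h|=p(h)$ and $|\nu^\pm_h|$ are values of responders.

## 3 Pure Deletion-as-control and Causal Compliance

When $\delta=0$, the two definitions coincide.

**Theorem 3.1.** *Every $(\epsilon,0)$-compliant controller is $(\epsilon,0)$-causally compliant, with the same simulator.*

*Proof.* Condition 2 is immediate. Every complete history $h$ lies in $L(\pi)$ for some finite $\pi$. Hence $\mu_h\le e^\epsilon\mathcal U$, and $\mu_h$ has a density $f(h,\cdot)\geq 0$. Since there are countably many finite strategies, all $r$ outside a single null set satisfy
$$e^{-\epsilon}\le\sum_{h\in L(\pi)}f(h,r)\le e^\epsilon\qquad\text{for every finite }\pi. \tag{2}$$
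On the null set, put $m^\pm(\cdot,r)=p$. Fix any other $r$ and omit it from the notation.

Let $F(h,\pi)$ be the sum of $f(g)$ over the complete histories $g$ that extend $h$ and follow $\pi$ after $h$. Define
$$V^+(h)=\sup_\pi F(h,\pi),\qquad V^-(h)=\inf_\pi F(h,\pi),$$
where $\pi$ ranges over finite strategies. Both equal $f(h)$ when $h$ is complete. By (2), $V^+(\emptyset)\le e^\epsilon$ and $V^-(\emptyset)\ge e^{-\epsilon}$.

**Claim 3.2.** *For every incomplete $h$ and every query $q$,*
$$\sum_aV^+(h,q,a)\le V^+(h)\qquad\text{and}\qquad\sum_aV^-(h,q,a)\ge V^-(h).$$

We prove the claim below. It shows in particular that these sums are finite. Define $m^\pm(\emptyset)=1$ and
$$m^\pm(h,q,a)=m^\pm(h)\cdot\frac{V^\pm(h,q,a)}{\sum_{a'}V^\pm(h,q,a')}.$$
If the denominator vanishes, give all of $m^\pm(h)$ to a fixed answer. These are responders. They are measurable in $r$ because all the suprema, infima and sums are countable.

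We show by induction on $h$ that $V^+(h)\le e^\epsilon m^+(h)$ and $V^-(h)\ge e^{-\epsilon}m^-(h)$. When the denominators are positive, the claim gives
$$V^+(h,q,a)\le V^+(h)\frac{V^+(h,q,a)}{\sum_{a'}V^+(h,q,a')}\le e^\epsilon m^+(h,q,a),$$
$$V^-(h,q,a)\ge V^-(h)\frac{V^-(h,q,a)}{\sum_{a'}V^-(h,q,a')}\ge e^{-\epsilon}m^-(h,q,a).$$
If the first denominator vanishes, then $V^+(h,q,a)=0$. If the second vanishes, then $V^-(h)=0$, so $m^-(h)=0$ and $m^-(h,q,a)=0$. The induction step holds in these cases too.

On complete histories we obtain $e^{-\epsilon}\nu_h^-\le\mu_h\le e^\epsilon\nu_h^+$, which is Condition 1. ∎

*Proof of Claim 3.2.* Take a finite set $\mathcal A$ of answers and a finite strategy $\pi_a$ for each $a\in\mathcal A$. Consider the strategy that plays $q$ at $h$, follows $\pi_a$ after an answer $a\in\mathcal A$, and exits elsewhere. It is finite. So, with $\pi_{\rm exit}$ denoting the strategy that always exits,
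$$V^-(h)\le\sum_{a\in\mathcal A}F((h,q,a),\pi_a)+\sum_{a\notin\mathcal A}F((h,q,a),\pi_{\rm exit})\le V^+(h).$$
Dropping the second sum, taking suprema and enlarging $\mathcal A$ gives the first inequality.

By induction from the empty history, $\sum_aV^+(h,q,a)\le e^\epsilon$. The second sum is therefore bounded by the tail of a convergent series. Taking infima and then enlarging $\mathcal A$ gives the second inequality. ∎

Purity is used in (2), which lets the strategy depend on the tape $r$ at which the density is evaluated. Approximate compliance gives no such bound.

## 4 History Independence, Pan-Privacy and Causal Compliance

### 4.1 State witnesses

Both constructions of [CSSV] satisfy the following criterion.

**Definition 4.1.** A forward model $m$ is an *$(\epsilon,\delta)$-state witness* for $C$ if:

- (W1) $(H,s)\approx_{\epsilon,\delta}(\tilde H,\mathrm{rep}(\tilde H,\tilde R))$ for every finite strategy;
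- (W2) for each complete $h$, the value $m(h,r)$ depends on $r$ only through $\mathrm{rep}(h,r)$.

The *default simulator* $\mathsf{Sim}^*$ samples from $\mathcal U$ conditioned on $C(\vec q_E;R')=s$. If that event is null, or if $s=\bot$, it samples from $\mathcal U$.

**Lemma 4.2.** *A controller with an $(\epsilon,\delta)$-state witness is $(\epsilon,\delta)$-causally compliant.*

*Proof.* Use $\mathsf{Sim}^*$ and $m^+=m^-=m$. In the forward experiment, condition on $\tilde H=h$ and $\mathrm{rep}(h,\tilde R)=s$. The density of $\tilde R$ is then proportional to $m(h,r)\mathbf 1[\mathrm{rep}(h,r)=s]$. By (W2), this is the distribution sampled by $\mathsf{Sim}^*$. Applying $\mathsf{Sim}^*$ to both sides of (W1) therefore gives $(H,R')\approx_{\epsilon,\delta}(\tilde H,\tilde R)$.

The simulator fails only on pairs $(h,s)$ for which $\{r:\mathrm{rep}(h,r)=s\}$ is null. These pairs have probability zero in the forward experiment, and hence at most $\delta$ in the real one. ∎

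### 4.2 From history independence to causal compliance

We recall the definitions from [CSSV, Section 3]. A data type *supports logical deletion* if appending $\mathsf{delete}(id)$ to a sequence of operations yields the same logical state as removing all operations tagged $id$. The controller of an implementation executes each query as an operation tagged with its channel.

Let an adversary adaptively perform finitely many operations and then name a logically equivalent sequence. Let $V$ consist of both sequences and all outputs. Let $s$ be the physical state reached, and $s^*$ the state produced by the named sequence on an independent tape. The implementation is *$(\epsilon,\delta)$-adaptively history independent with independent randomness* if $(V,s)\approx_{\epsilon,\delta}(V,s^*)$ for every such adversary.

**Theorem 4.3.** *If the data type supports logical deletion, the controller of such an implementation has an $(\epsilon,\delta)$-state witness.*

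*Proof.* Put $m(h,r)=p(h)$, so (W2) is trivial. Given a finite strategy, let the adversary follow it. If the subject deletes, the adversary names $\vec q_E$, which is logically equivalent to the real sequence. If the strategy stalls, the adversary names the real sequence, and we post-process both states to $\bot$. The view determines $H$, so history independence gives (W1). ∎

### 4.3 From pan-privacy to causal compliance

We follow [CSSV, Section 5]. An online mechanism $\mathcal M$ processes operations and releases an output only on a $\mathsf{tick}$. An adversary submits operations adaptively and may read the state once. It may also mark one operation, other than a tick, as the challenge. The mechanism is *$(\epsilon,\delta)$-adaptively pan-private* if the adversary's views when the challenge is delivered and when it is dropped are $(\epsilon,\delta)$-indistinguishable.

The controller of $\mathcal M$ keeps a sorted list of channels. Only the environment may send ticks; these are forwarded to $\mathcal M$ and answered with its release. A $\mathsf{delete}$ removes the sender from the list. Any other operation is forwarded only if its sender is not listed, and the sender is then listed. All queries other than ticks are answered with $\bot$.

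We assume that the state of $\mathcal M$ includes its past releases. Adding them preserves pan-privacy, since the adversary has already seen them.

**Theorem 4.4.** *In the deleting variant, the controller of such an $(\epsilon,\delta)$-adaptively pan-private mechanism has an $(\epsilon,\delta)$-state witness.*

*Proof.* Let $m(\cdot,r)$ run the controller with tape $r$ on the environment's queries only, and answer $\bot$ to the subject. Then $m(h,r)$ is the indicator that the replay produces the releases recorded in $h$ and that all other answers in $h$ are $\bot$. The replayed state lists its releases, so (W2) holds.

Given a finite strategy, build a pan-privacy adversary that emulates the strategy and the list. At most one operation of the subject is forwarded, and the adversary marks it as the challenge. After the subject deletes, the adversary reads the state of $\mathcal M$. It outputs the history, that state and the list.

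If the challenge is delivered, this output is distributed as $(H,s)$. Suppose it is dropped. The subject's list entry has no effect on which of the environment's operations are forwarded, and that entry is gone at the end. So the output is distributed as $(\tilde H,\mathrm{rep}(\tilde H,\tilde R))$. This proves (W1). ∎

**Remark 4.5.** The deleting variant is needed here, and the same proviso applies to [CSSV, Theorem 5.9]. Let $\mathcal M$ start with a uniform bit $r_1$ and XOR its inputs into it. At its only tick, it XORs in a fresh bit $r_2$ and releases the result. This mechanism is $(0,0)$-pan-private.

Let the subject submit a uniform bit and delete only if the release equals $b$. The release is independent of $R$. So when the subject does not delete, the simulator's input has the same distribution for both values of $b$. When the subject does delete, a perfect simulator must make $r_1'\oplus r_2'=b$. For some $b$, this equation therefore holds with probability at least $3/4$, which rules out $(0,0)$-compliance.

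## 5 Parallel Composition

**Theorem 5.1.** *Let $C_1$ be $(\epsilon_1,\delta_1)$-causally compliant.*

1. *If $C_0$ is $(\epsilon_0,\delta_0)$-causally compliant, then $C_0\|C_1$ is $(\epsilon_0+\epsilon_1,\ \delta_0+\delta_1)$-causally compliant.*
2. *If $C_0$ is $(\epsilon_0,\delta_0)$-compliant, then $C_0\|C_1$ is $(\epsilon_0+\epsilon_1,\ e^{\epsilon_1}\delta_0+e^{\epsilon_0}\delta_1)$-compliant.*

*Proof.* Run the two simulators with independent coins, each on its own component's tape and state. Fix a finite strategy $\pi$. All sums below are over $h=(h_0,h_1)\in L(\pi)$. We write $\mu_i$ and $\nu_i^\pm$ for the measures of component $i$ at $h_i$. For fixed queries the components are independent, so $\mu_h=\mu_0\otimes\mu_1$.

We begin with the states. Feed the queries of $h_i$ to $C_i$, and let $\mathrm{err}_i(h_i)$ be the probability that it answers as in $h_i$ and its simulator fails to reproduce the state. By Lemma 2.3, the joint failure probability is at most
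$$\sum_h\bigl(\mathrm{err}_0(h_0)\,p_1(h_1)+p_0(h_0)\,\mathrm{err}_1(h_1)\bigr)\le\delta_0+\delta_1. \tag{3}$$

We turn to the tapes. For each causally compliant component $i$, put
$$\lambda_i=\mu_i\wedge e^{\epsilon_i}\nu_i^+,\qquad\kappa_i=\nu_i^-\wedge e^{\epsilon_i}\mu_i.$$
By (1) and Lemma 2.3, every responder $m$ for the other component satisfies
$$\sum_h(|\mu_i|-|\lambda_i|)\,m(h_{1-i})\le\delta_i,\qquad\sum_h(|\nu_i^-|-|\kappa_i|)\,m(h_{1-i})\le\delta_i. \tag{4}$$

*Part 1.* Use the forward models $m_0^\pm(h_0,r_0)\,m_1^\pm(h_1,r_1)$. The measure $\lambda_0\otimes\lambda_1$ lies below both $\mu_0\otimes\mu_1$ and $e^{\epsilon_0+\epsilon_1}\nu_0^+\otimes\nu_1^+$. Also,
$$|\mu_0||\mu_1|-|\lambda_0||\lambda_1|\le(|\mu_0|-|\lambda_0|)\,|\mu_1|+|\mu_0|\,(|\mu_1|-|\lambda_1|).$$
By (4), the right side sums to at most $\delta_0+\delta_1$. Now (1) gives the first relation in Definition 2.4. The second follows in the same way, with $(\kappa_i,\nu_i^-,\mu_i)$ in place of $(\lambda_i,\mu_i,\nu_i^+)$.

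*Part 2.* The pair of simulated tapes has distribution $P=\sum_h\mu_0\otimes\mu_1$. Define the hybrids $P^\pm=\sum_h\mu_0\otimes\nu_1^\pm$.

For each fixed $r$, Lemma 2.3 shows that $\sum_h m_1^\pm(h_1,r)\,\mu_0$ is a mixture of distributions of $R_0'$ under finite strategies. It is therefore $(\epsilon_0,\delta_0)$-indistinguishable from $\mathcal U$. Integrating over $r$ gives
$$P^\pm\approx_{\epsilon_0,\delta_0}\mathcal U\otimes\mathcal U.$$
For every event $S$, (4) with $m=p_0$ gives
$$P(S)\le\delta_1+\sum_h(\mu_0\otimes\lambda_1)(S)\le\delta_1+e^{\epsilon_1}P^+(S),$$
$$P^-(S)\le\delta_1+\sum_h(\mu_0\otimes\kappa_1)(S)\le\delta_1+e^{\epsilon_1}P(S).$$
Combining these bounds,
$$P(S)\le e^{\epsilon_0+\epsilon_1}(\mathcal U\otimes\mathcal U)(S)+e^{\epsilon_1}\delta_0+\delta_1,$$
$$(\mathcal U\otimes\mathcal U)(S)\le e^{\epsilon_0+\epsilon_1}P(S)+\delta_0+e^{\epsilon_0}\delta_1.$$
Lemma 2.2 completes the proof. ∎

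State witnesses compose with better parameters. Call $(\epsilon,\delta)$ *admissible* if every composition of noninteractive $(\epsilon_i,\delta_i)$-differentially private mechanisms, $1\le i\le k$, is $(\epsilon,\delta)$-differentially private. These pairs are characterized in [KOV, MV].

We use the following result [Lyu, Theorem 1]. Let $M_i^0,M_i^1$ be interactive systems with finite alphabets and a bounded number of rounds. Suppose that, for each $i$, every adversary's transcripts with $M_i^0$ and $M_i^1$ are $(\epsilon_i,\delta_i)$-indistinguishable. Then every adversary that interleaves queries to all $k$ systems has $(\epsilon,\delta)$-indistinguishable transcripts with $(M_i^0)_i$ and $(M_i^1)_i$, for every admissible $(\epsilon,\delta)$.

**Proposition 5.2.** *If each $C_i$ has an $(\epsilon_i,\delta_i)$-state witness and $(\epsilon,\delta)$ is admissible, then $C_1\|\cdots\|C_k$ has an $(\epsilon,\delta)$-state witness.*

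*Proof.* The product of the witnesses satisfies (W2). For (W1), fix a finite strategy $\pi$. It uses finitely many queries and rounds, and we restrict all systems to these.

Let $M_i^0$ be $C_i$ with $s$ appended to its answer to the final query. Let $M_i^1$ be its forward experiment with the replayed state appended instead. Later queries receive a constant answer. In both systems, replace every answer outside a finite set $\mathcal A$ by a symbol $*$.

A deterministic adversary against these systems can be emulated by a strategy of bounded depth. Property (W1) extends to such strategies by the truncation in Lemma 2.2. So $M_i^0$ and $M_i^1$ are $(\epsilon_i,\delta_i)$-indistinguishable.

Apply Lyu's theorem to the adversary that follows $\pi$, sends each query to all $k$ systems, and stops on seeing $*$. As $\mathcal A$ grows, the probability of seeing $*$ tends to zero on both sides. The limit is (W1). ∎

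*Proof of Theorem 1.1.* Each $C_i$ with $i\ge1$ is $(\epsilon_i,\delta_i)$-causally compliant. For type (a) this is Theorem 3.1, and for types (b) and (c) it follows from Theorems 4.3 and 4.4 with Lemma 4.2.

By induction using Theorem 5.1(1), $C_1\|\cdots\|C_k$ is $(\epsilon,\delta)$-causally compliant. If type (a) is absent, Proposition 5.2 and Lemma 4.2 give this for every admissible pair. Theorem 5.1(2) then adds $C_0$. ∎

## 6 Limits of Parallel Composition

The components in this section are compliant in the unrestricted variant, and the attacks always end in deletion. So the results hold in both variants. Each attack uses the following observation.

**Lemma 6.1.** *Suppose the environment sends no queries, and the subject deletes and leaves the state in a set $T$ with probability at least $\beta$. Suppose the initial state lies in $T$ with probability at most $\gamma$. If the controller is $(\epsilon',\delta')$-compliant, then $\beta\le e^{\epsilon'}\gamma+2\delta'$.*

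*Proof.* The two conditions of Definition 2.1 give $\beta-\delta'\le\Pr[C(\emptyset;R')\in T]\le e^{\epsilon'}\gamma+\delta'$. ∎

### 6.1 From two-round games to controllers

A *gadget* is a randomized map $G(x_1,w_1,x_2,w_2)$ on fixed-length bit strings that uses a bounded number of fair coins. In a *play*, a player chooses $x_1$, sees a uniform $w_1$, chooses $x_2$, and sees a uniform $w_2$. The outcome is $G(x_1,w_1,x_2,w_2)$. The player may also quit at any time, even after seeing $w_2$, and the outcome is then a fresh uniform string.

The gadget is *$(\epsilon,\delta)$-fair* if the outcome is $(\epsilon,\delta)$-indistinguishable from uniform for every player. It suffices to check deterministic players who postpone quitting to the end. The gadget is *balanced* if its output is uniform when $w_1$ is uniform and $x_1,x_2,w_2$ are arbitrary fixed strings.

Given a gadget $G$ and an address $i\in\{0,1\}$, define the following controller.

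> **Algorithm 1: the controller $C_G$.**
>
> *Initialize.* Create an empty list $\Lambda$ and a uniform register $(w_1,w_2,z)$.
>
> *On message $(i,x)$ from channel $id$.* Append $(id,x)$ to $\Lambda$. Set $w_1\gets w_2$, draw a fresh $w_2$, and answer $w_2$.
>
> *On $\mathsf{delete}$ from channel $id$.* If the entries of $id$ are exactly the last two entries $(id,x_1),(id,x_2)$ of $\Lambda$, set $z\gets G(x_1,w_1,x_2,w_2)$. Otherwise draw $z$ uniformly. Remove the entries of $id$, draw fresh $w_1$ and $w_2$, and answer $\bot$.
>
> *On any other message.* Answer $\bot$.

**Lemma 6.2.** *Let $G$ be balanced and $(\epsilon,\delta)$-fair. Then $C_G$ is $(\epsilon,\delta)$-compliant.*

*Proof.* By balance and induction, the register is uniform after every fixed sequence of queries. The list after the subject's deletion equals the list in the replay. Hence $\mathsf{Sim}^*$ always reproduces the state. Moreover, for every fixed $\vec q_E$, it maps a uniform register to a uniform tape.

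Fix a finite strategy. Messages of the last kind in Algorithm 1 affect neither the state nor the simulator, so we disregard them. If the strategy stalls before the subject speaks, $R'$ is uniform. Otherwise, condition on the history before the subject's first query, and let $\vec q$ be the queries in that history. Call the run *clean* if the remaining queries are $(i,x_1),(i,x_2),\mathsf{delete}$, all from the subject.

We claim that $R'$ is uniform given any complete history that is not clean. This is immediate for a stalled history. For the others it suffices to show that the final $z$ is uniform, since the final $w_1,w_2$ are fresh. That is clear unless the subject's deletion invokes $G$.

Suppose it does so in a run that is not clean. Then the environment spoke after the subject's first query, and every entry it added after that query has been removed. So the environment's last query was a $\mathsf{delete}$, and at most one message $(i,x)$ followed it. The value $w_1$ passed to $G$ was therefore drawn at that $\mathsf{delete}$ and never revealed. It is independent of the history and of $w_2$, so balance proves the claim.

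In a clean run, $\vec q_E=\vec q$. Consider the player who follows the strategy and quits once the run cannot be clean, and let $\hat z$ be the outcome of that play. By the claim, $R'$ is distributed as the output of $\mathsf{Sim}^*$ for queries $\vec q$ and register $(w_1,w_2,\hat z)$, with fresh $w_1,w_2$. Fairness gives $R'\approx_{\epsilon,\delta}\mathcal U$, and averaging removes the conditioning. ∎

Below, $\mathbb F$ is the field with $N=2^n$ elements, identified with $\mathbb F_2^n$. A gadget parses the values it needs from its arguments and ignores any remaining bits.

We say that a gadget *hashes* a value $\phi$ to $\ell$ bits if it outputs
$$(\xi,\ A,\ A\phi+\rho+\rho').$$
Here $\xi$ is a fresh seed on which $\phi$ may depend, and $A$ is a fresh uniform binary matrix with $\ell$ rows. The strings $\rho$ and $\rho'$ are extra $\ell$-bit fields of $w_1$ and $x_2$, respectively. The value $\phi$ does not involve $\rho$, so such a gadget is balanced. A player can cancel the pad by sending $\rho'=\rho$.

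### 6.2 Two approximate controllers

The two controllers will jointly choose a $2\times2$ matrix. One keeps a hash of a random combination of the rows, and the other keeps a hash of a random combination of the columns. Neither hash can be noticeably biased, but the two combinations always satisfy a linear relation.

*Proof of Theorem 1.2(1).* Choose a positive integer $\tau$ with $2^{-\tau}\le\delta$. Let $n>4\tau$ and $\ell=2n-2\tau$. For $u,v_1,v_2,c\in\mathbb F$ and seeds $\xi,\eta\in\mathbb F$, put
$$M=\begin{pmatrix}c&v_1\\v_2&c+u\end{pmatrix},\qquad\phi_0=(1,\xi)\,M,\qquad\phi_1=M\,(1,\eta)^{\mathsf T}.$$

- $G_0$ reads $u$ from $w_1$, $(v_1,v_2)$ from $x_2$, and $c$ from $w_2$. It hashes $\phi_0$ to $\ell$ bits, with seed $\xi$.
- $G_1$ reads $u$ from $x_1$, $(v_1,v_2)$ from $w_1$, and $c$ from $x_2$. It hashes $\phi_1$ to $\ell$ bits, with seed $\eta$.

*Fairness.* Take two independent plays of a deterministic player, with a common uniform seed. Bars denote differences between the two plays. We show that $\phi_i$ collides with probability at most $3/N^2$.

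A collision of $\phi_0$ means
$$\bar c=\xi\bar v_2\qquad\text{and}\qquad\bar v_1+\xi\bar u+\xi^2\bar v_2=0.$$
We have $\bar u=0$ with probability $1/N$. Otherwise the second equation has at most two roots $\xi$. So it holds with probability at most $3/N$. The difference $\bar c$ is uniform and independent of $(\bar u,\bar v_1,\bar v_2,\xi)$, which gives a further factor $1/N$.

In $G_1$ the player fixes $u$ at the start, so $\bar u=0$. Put $y=(v_1,c,v_2)$. A collision of $\phi_1$ means that $\bar y$ lies on the line spanned by $(1,\eta,\eta^2)$. Let $\psi$ be a nontrivial additive character of $\mathbb F$, and put $\Phi(\omega)=\mathbb E\,\psi(\langle\omega,y\rangle)$ for $\omega\in\mathbb F^3$. By orthogonality of characters, the collision probability for a fixed $\eta$ is
$$N^{-2}\sum_{\omega\perp(1,\eta,\eta^2)}|\Phi(\omega)|^2.$$
A nonzero $\omega$ is orthogonal to $(1,\eta,\eta^2)$ for at most two values of $\eta$. Since $(v_1,v_2)$ is uniform, Parseval's identity gives $\sum_\omega|\Phi(\omega)|^2=N^3\Pr[\bar y=0]\le N$. The average over $\eta$ is therefore at most
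$$N^{-2}\Bigl(1+\frac2N\cdot N\Bigr)=\frac3{N^2}.$$

Apply Lemma A.1, with $B$ the event that the player does not quit. Each outcome is within total variation distance $\frac12\sqrt{3\cdot2^{\ell-2n}}\le2^{-\tau}$ of uniform. By Lemma 6.2, the controllers $C_{G_0}$ and $C_{G_1}$, with addresses 0 and 1, are $(0,\delta)$-compliant.

*The attack.* The environment is silent. The subject makes five queries:

1. It sends any value to address 0 and learns $u$.
2. It sends $u$ to address 1 and learns $(v_1,v_2)$.
3. It sends $(v_1,v_2)$ to address 0, cancelling that pad, and learns $c$.
4. It sends $c$ to address 1, cancelling that pad.
5. It deletes.

Both gadgets are evaluated on the same matrix $M$, so
$$\phi_0\,(1,\eta)^{\mathsf T}=(1,\xi)\,\phi_1.$$
For fixed seeds, $N^3$ pairs $(\phi_0,\phi_1)$ satisfy this equation. Hence, for fixed seeds and hash matrices, at most $N^3$ of the $2^{2\ell}$ pairs of hash values can occur. The final pair $(z_0,z_1)$ thus always lies in a set of density at most $2^{3n-2\ell}=2^{4\tau-n}$.

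The initial pair is uniform. By Lemma 6.1, $(\epsilon',\delta')$-compliance would require $1\le e^{\epsilon'}2^{4\tau-n}+2\delta'$, which fails for large $n$. ∎

With Theorem 5.1, this shows that causal compliance is strictly stronger than compliance.

The threshold $1/2$ cannot be raised. Given two $(0,\delta)$-compliant controllers, run their simulators with probability $1/2$, and otherwise output a uniform tape. By (3), this proves $(0,\frac12+\delta)$-compliance of the composition.

### 6.3 One approximate and one pure controller

*Proof of Theorem 1.2(2).* Let $K$ be the largest power of two with $K/2+1\le e^\epsilon$. Then $K>e^\epsilon-1\ge e^\epsilon/2$, so there is a dyadic rational $\theta$ with
$$\tfrac25\min\{1,e^\epsilon\delta\}<\theta<\min\{1,K\delta\}.$$
Let $n=6\ell$ be large, and fix $J\subseteq\mathbb F$ of size $K$. For $u,v\in\mathbb F$ and $j\in J$, put $\phi=v+ju$.

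- $G_0$ reads $u$ from $w_1$, $v$ from $x_2$, and a uniform $j$ from $w_2$. With probability $\theta$ it hashes $\phi$ to $\ell$ bits, with an empty seed. Otherwise its output is uniform.
- $G_1$ reads $u$ from $x_1$, $v$ from $w_1$, and $j$ from $x_2$. With probability $1/2$ it outputs $\phi$. Otherwise its output is uniform.

Both gadgets are balanced. In a play of $G_1$, a given value of $\phi$ is reachable from at most $K$ values of $v$. The density of the outcome relative to uniform therefore lies in $[1/2,\ K/2+1]$. So $G_1$ is $(\epsilon,0)$-fair.

Fix a player for $G_0$ and let $S=\{y:\Pr[\phi=y]>N^{-1/3}\}$, so that $|S|\le N^{1/3}$. If $v+ju$ and $v+j'u$ both lie in $S$ with $j\ne j'$, then these two values and $j,j'$ determine $u$. This can happen for at most $K^2|S|^2$ values of $u$. For every other $u$, at most one $j$ puts $\phi$ in $S$. Hence
$$\Pr[\phi\in S]\le1/K+K^2N^{-1/3}.$$
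Apply Lemma A.1, with $B$ the event that the player does not quit and $\phi\notin S$. The collision probability is at most $N^{-1/3}$, and $2^\ell=N^{1/6}$. The distance of the outcome from uniform is therefore at most
$$\theta\bigl(1/K+K^2N^{-1/3}+N^{-1/12}\bigr),$$
which is below $\delta$ for large $n$. Lemma 6.2 gives the two controllers.

The subject relays $u$, $v$ and $j$ as in the previous attack, cancels the pad, and deletes. With probability at least $\theta/2$, the final registers satisfy $z_0=(A,Az_1)$ for some $A$. Uniform registers do so with probability $2^{-\ell}$. By Lemma 6.1, compliance requires $2\delta'\ge\theta/2-e^{\epsilon'}2^{-\ell}$. For large $\ell$, this exceeds $\frac15\min\{1,e^\epsilon\delta\}$. ∎

### 6.4 Many pure controllers

*Proof of Theorem 1.2(3).* Choose a dyadic $\alpha\in[\epsilon/2,\ 1-e^{-\epsilon}]$. Controller $C_i$ stores a sorted list of *marked* channels and a bit $z$, which is initially the first bit of its tape.

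On a message $x\in\{0,1\}^k$, it answers $z$ and marks the sender if $x_i=1$. On $\mathsf{delete}$ from a marked channel, it removes the mark, reads a fixed-length block of tape, and uses that block to flip $z$ with probability $\alpha$. Other queries have no effect, and all other answers are $\bot$.

*Compliance.* If $s=\bot$, the simulator returns $R$. Otherwise it replays $\vec q_E$ on $R$, reading the first bit and some number $b$ of blocks. The real execution used these blocks for the same deletions. It read block $b+1$ only if the subject was marked. The simulator flips the first bit of $R$ if the replayed and real values of $z$ differ, and it resamples block $b+1$. The resulting tape reproduces the state.

Fix a finite strategy. The tapes on which the subject deletes are partitioned into cylinders by the prefix read before the final query. On a cylinder where the subject is unmarked, $R'$ is uniform on that cylinder. On one where it is marked, the same holds, except that the first bit is flipped independently with probability $\alpha$.

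Let $\Gamma$ be the union of the marked cylinders, and let $r^\oplus$ be $r$ with its first bit flipped. The density of $R'$ is
$$1-\alpha\mathbf 1_\Gamma(r)+\alpha\mathbf 1_\Gamma(r^\oplus)\in[1-\alpha,1+\alpha]\subseteq[e^{-\epsilon},e^\epsilon].$$
So $C_i$ is $(\epsilon,0)$-compliant.

*The attack.* Let $d=\lfloor k/4\rfloor$, and let $\mathrm{Vol}(j)$ be the size of a Hamming ball of radius $j$ in $\{0,1\}^k$. Choose $\lceil3\cdot2^k/\mathrm{Vol}(d)\rceil$ codewords at random. The expected fraction of strings farther than $d$ from every codeword is at most $e^{-3}<0.05$. Fix a code that does at least this well.

The subject sends $0^k$ and learns the vector $\vec z$ of all $k$ bits. If some codeword $w$ is within distance $d$ of $\vec z$, it sends $\vec z\oplus w$. It then deletes. Each coordinate where $\vec z$ and $w$ differ is corrected independently with probability $\alpha$. So the final distance to $w$ is stochastically at most $d-\mathrm{Bin}(d,\alpha)$.

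Put $t=\lceil\alpha d/2\rceil$, and let $T$ be the set of vectors within distance $d-t$ of the code. We have $\alpha d\ge k\epsilon/10\ge40$. By the Chernoff bound, the final vector lies in $T$ with probability at least $0.95-e^{-\alpha d/8}\ge0.94$.

For $j\le k/4$ we have $\binom k{j-1}\le\frac13\binom kj$, so $\mathrm{Vol}(d-t)\le3^{-t}\,\mathrm{Vol}(d)$. Thus $T$ has density at most $4\cdot3^{-t}$. Lemma 6.1 with $\delta'=0.4$ gives $0.14\le4e^{\epsilon'}3^{-t}$, and so
$$\epsilon'\ge t\ln3-3.4\ge\frac{k\epsilon}{20}-3.4>\frac{k\epsilon}{25}.\qquad∎$$

## 7 Conclusion

Auditing components separately is sound when all but one of them are causally compliant. This includes every pure controller and the two constructions of Section 4. Approximate compliance alone does not support such an audit, however small $\delta$ is.

Some questions remain. We do not know whether the factor $e^{\epsilon_0}$ in Theorem 1.1 is needed. We also do not know whether approximate history independence with identical randomness implies causal compliance. Finally, the forward models of Theorem 3.1 may be inefficient, so a computational version of the theorem would need a different argument.

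## A A Lemma on Hashing

The following form of the leftover hash lemma [ILL] allows for quitting and for a shift chosen by the player. In Section 6, $t$ is the record of a play and $\Delta(t)=\rho+\rho'$.

**Lemma A.1.** *Let $t$ be a random variable, $B$ a set of its values, and $\Delta(t)\in\mathbb F_2^\ell$. Let $\xi$ be a uniform seed and $A$ a uniform binary matrix with $\ell$ rows, with $t,\xi,A$ independent. Let $\phi(t,\xi)$ be a binary vector. Define $Z=(\xi,A,A\phi(t,\xi)+\Delta(t))$ if $t\in B$, and let $Z$ be fresh and uniform otherwise. For an independent copy $t'$ of $t$, put*
$$\mathrm{cp}=\Pr[t,t'\in B\text{ and }\phi(t,\xi)=\phi(t',\xi)].$$
*Then $Z$ is within total variation distance $\frac12\sqrt{2^\ell\,\mathrm{cp}}$ of uniform.*

*Proof.* Write $g(t)=A\phi(t,\xi)+\Delta(t)$. The density of $Z$ at $(\xi,A,y)$, relative to uniform, is $1+D$, where
$$D=\mathbb E_t\bigl[\mathbf 1_B(t)\,(2^\ell\,\mathbf 1[g(t)=y]-1)\bigr].$$
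Squaring and averaging over uniform $(\xi,A,y)$ gives
$$\mathbb E D^2=\mathbb E_{t,t',\xi}\Bigl[\mathbf 1_B(t)\,\mathbf 1_B(t')\,\bigl(2^\ell\Pr_A[g(t)=g(t')]-1\bigr)\Bigr].$$
If $\phi(t,\xi)\ne\phi(t',\xi)$, then $g(t)-g(t')$ is uniform and the last factor vanishes. Otherwise that factor is at most $2^\ell$. So $\mathbb ED^2\le2^\ell\,\mathrm{cp}$, and the distance is $\frac12\mathbb E|D|\le\frac12\sqrt{\mathbb ED^2}$. ∎
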